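# Minimum Average Sensing Cost Under a Trace Bound: Periodic Optimizers and Exact Mesh Solutions for Almost Every Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the long-run average cost of sensing for a Kalman filter whose error covariance must have trace at most $\gamma$ at every step. The system is any time-invariant linear-Gaussian system with positive definite noise covariances, stable or not. For all $\gamma$ outside a closed set of Hausdorff dimension zero, we prove that the convex hull of the achievable sensor usage frequencies is empty or a rational polytope, and is locally constant in $\gamma$. When such a bound is feasible, one finite list of eventually periodic schedules contains an exact optimizer for every choice of sensing costs. The covariance mesh of Hibbard, Tuggle, and Tanaka finds an optimizer at a finite resolution and certifies it. For a fixed system and a bounded range of $\gamma$, the bounds for which resolution $\epsilon$ is insufficient have measure $O(\epsilon^\alpha)$ for some $\alpha>0$. An example shows that the exceptional set can be uncountable.

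## I. Introduction

A sensor network that tracks a linear-Gaussian process must keep its estimate accurate while spending little on measurements. Over an infinite horizon there are uncountably many schedules, and the error covariance ranges over a continuum. It is therefore not evident that an optimal schedule has a finite description, or that a finite computation can recognize one.

The general methods for this task are approximate. They include tree pruning [2] and convex relaxation [3]. For the average mean square error, periodic schedules are known to come arbitrarily close to the optimum [4], [5]. Hibbard, Tuggle, and Tanaka [1] impose a hard bound $\gamma$ on the trace of the covariance and run value iteration on a finite mesh of matrices. They state a suboptimality bound $2\epsilon n^2/(1-\beta)^2$ for a stable system of dimension $n$, resolution $\epsilon$, and discount factor $\beta$. Their experiments settle into short cycles that perform well even without discounting, and they ask for tighter guarantees.

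The exact infinite-horizon results known to us need special structure. Examples are a two-sensor model with duty cycle limits [6], sensors that transmit their local estimates [7], and a scalar process with two actions [8].

Related questions arise in dynamical systems. Optimal orbits are periodic for typical Lipschitz costs [9], [10], but those theorems perturb the cost in an infinite-dimensional space and do not apply to a given filter. Frequency sets of transitive shifts of finite type are polytopes [11]. The closest precedent is due to Boyland, de Carvalho, and Hall [12]. They show that the digit frequencies of expansions in a noninteger base lock to a rational polytope for almost every base. Their proof uses the lexicographic order on sequences, which has no counterpart for covariance matrices.

We keep the hard trace bound and the mesh of [1], and minimize the undiscounted average sensing cost. We assume only that the noise covariances are positive definite. For *every* such system, and every feasible $\gamma$ outside a closed set of dimension zero, an eventually periodic schedule is exactly optimal (Theorem 1). For the same bounds, the suboptimality of the mesh is *zero* once the resolution is fine enough, and a second mesh computation proves it (Theorem 2). The exceptional set does not depend on the sensing costs, and no perturbation of the system is needed.

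Our objective differs from that of [1], [4], [5] in that the estimation error enters through the constraint. An additional penalty on a rounded value of the error is allowed (Remark 1). We make no claim about a penalty on its exact value.

The proof shows that every long feasible cycle can be spliced into a much shorter one that is nearly feasible and nearly as good. This step adapts the entropy idea of Bressaud and Quas [13]. An induction over the faces and quotients of the cone of usage counts then turns "nearly" into "exactly."

### Notation

We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The cone generated by a set consists of its finite nonnegative combinations, including $0$. The dual of a cone $\mathcal C$ is $\mathcal C^*=\{p:\langle p,y\rangle\ge0\ \forall y\in\mathcal C\}$.

For $X\subset\mathbb R$ and $0<s\le1$, let $|X|_s$ be the infimum of $\sum_i(\text{length of }I_i)^s$ over countable covers of $X$ by intervals $I_i$. This *content* is countably subadditive, and $|X|_1$ is outer Lebesgue measure. If $|X|_s=0$ for all $s$, then $X$ has Hausdorff dimension zero.

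## II. Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+\xi_t,\qquad y_{t+1}=C_{S_t}x_{t+1}+\zeta_{t+1},$$

where $x_t\in\mathbb R^n$. The variables $x_0\sim\mathcal N(0,P_0)$, $\xi_t\sim\mathcal N(0,W)$, and $\zeta_{t+1}\sim\mathcal N(0,V_{S_t})$ are independent. The set $S_t$ of active sensors is chosen from a family $\mathcal U$ of $M\ge2$ subsets of $\{1,\dots,m\}$. The matrices $C_S$ and $V_S$ are the submatrices of $C$ and $V$ indexed by $S$.

**Assumption 1.** $W\succ0$ and $V\succ0$.

This assumption is in force throughout. The error covariance of the Kalman filter obeys $P_{t+1}=f(P_t,S_t)$, where

$$f(P,S)=\big((APA^\top+W)^{-1}+C_S^\top V_S^{-1}C_S\big)^{-1}.$$

A schedule $u=S_0S_1\cdots$ is *$\gamma$-feasible* if $\operatorname{Tr}P_t\le\gamma$ for all $t\ge1$. Let $\nu_t(u)\in\mathbb R^{\mathcal U}$ list the frequencies of the elements of $\mathcal U$ in the first $t$ steps. Given sensing costs $g\in\mathbb R^{\mathcal U}$, such as $g(S)=|S|$, the problem is to attain

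$$J_g^*(\gamma)=\inf\Big\{\limsup_{t\to\infty}\,\langle g,\nu_t(u)\rangle:\ u\text{ is $\gamma$-feasible}\Big\},\tag{1}$$

with $\inf\emptyset=+\infty$. The *usage set* $\mathcal R(\gamma)$ is the convex hull of all limit points of $\nu_t(u)$, over all $\gamma$-feasible $u$.

**Definition 1.** For $\delta>0$, the bound $\gamma$ is *$\delta$-locked* if there is a finite, possibly empty, list of eventually periodic $(\gamma-\delta)$-feasible schedules whose limiting frequency vectors have convex hull $\mathcal R(\gamma+\delta)$. It is *locked* if this holds for some $\delta>0$.

If $\gamma$ is $\delta$-locked, then $\mathcal R$ and all the functions $J_g^*$ are constant on $[\gamma-\delta,\gamma+\delta]$. Either the list is empty and (1) is infeasible, or the list contains an optimizer of (1) for every $g$.

Fix a range $[0,\bar\gamma]$ of bounds and define

$$a=2\bar\gamma\|W^{-1/2}A\|^2,\quad \theta=\frac a{1+a},\quad \sigma=\min_{S\in\mathcal U}\lambda_{\min}(f(0,S)),\quad \kappa=\frac{4n\bar\gamma(1+a)}\sigma.$$

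Multiplying $W,V,P_0,\bar\gamma$ by one positive constant multiplies every $P_t$ by that constant and leaves $a,\theta,\kappa$ unchanged. In proofs we therefore take $\bar\gamma=1/2$, scaling $\gamma$ and the mesh resolution accordingly. Lemma 4 in the Appendix then gives the only facts about $f$ that we use. The map $f(\cdot,S)$ is monotone, $f\succeq\sigma I$, and for $\eta\ge0$,

$$\operatorname{Tr}P\le1,\quad Q\preceq(1+\eta)P\quad\Longrightarrow\quad f(Q,S)\preceq(1+\theta\eta)f(P,S).\tag{2}$$

## III. Periodic Schedules

We regard $\mathcal U$ as an alphabet. For a nonempty word $w$, let $|w|$ be its length and $w^\infty$ its periodic repetition. A function $z$ on $\mathcal U$ is extended to words by summing over their letters.

For an infinite sequence $u$, write $w\prec_r u$ if every block of $r+1$ consecutive letters of $w^\infty$ occurs in $u$. For two words, $w'\prec_r w$ means $w'\prec_r w^\infty$.

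Let $G_r$ be the de Bruijn graph, whose vertices are the words of length $r$ and whose arcs are the words of length $r+1$. Periodic sequences correspond to closed walks in $G_r$, and $w'\prec_rw$ says that the walk of $w'$ uses only arcs of the walk of $w$. The arc counts of a closed walk form a circulation, and every nonnegative circulation decomposes into simple cycles. This gives the following fact for any vector-valued $z$.

**(D)** If $w'\prec_rw$, then for all sufficiently small $\lambda\ge0$, the vector $z(w)-\lambda z(w')$ is a nonnegative combination of vectors $z(w_i)$ with $w_i\prec_rw$ and $|w_i|\le M^r$. In particular, $z(w)$ is such a combination.

Fix an integer $b\ge1$ with $\theta^b\le\min\{1,\sigma\}/4$.

**Lemma 1.** *Let $u$ be $\gamma$-feasible with $\gamma\le1$, and let $w\prec_{bj}u$ for an integer $j\ge1$. Then $vw^\infty$ is $(\gamma+2^{-j})$-feasible for some finite word $v$.*

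*Proof.* Put $r=bj$. The first $r+1$ letters of $w^\infty$ occur in $u$ after some prefix $v$. Let $Q_t$ be the covariance after $v$ and $t$ letters of $w^\infty$. The trace is at most $\gamma$ during $v$ and for $1\le t\le r+1$.

For $t>r+1$ we use induction. The last $r+1$ letters applied also occur in $u$, ending at some time $\tau\ge r+1$. Let $P_1,P_2,\dots$ be the covariances of $u$. The induction hypothesis gives

$$Q_{t-r}\preceq2I\preceq(1+2/\sigma)P_{\tau-r}.$$

Applying (2) $r$ times yields $Q_t\preceq(1+2\theta^r/\sigma)P_\tau\preceq(1+2^{-j})P_\tau$. Taking traces completes the induction. ∎

Define the *level* of a word by

$$\Gamma(w)=\min\big\{1,\ \inf\{\gamma\ge0: vw^\infty\text{ is $\gamma$-feasible for some }v\}\big\}.\tag{3}$$

By Lemma 1, for every integer $j\ge1$,

$$w'\prec_{bj}w\quad\Longrightarrow\quad\Gamma(w')\le\Gamma(w)+2^{-j}.\tag{4}$$

We call any function from nonempty words to $[0,1]$ that satisfies (4) *$b$-regular*.

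## IV. Optimization on the Mesh

For a resolution $\epsilon>0$, let $\mathbb M_\epsilon(\gamma)$ be the finite set of positive semidefinite matrices with entries in $\epsilon\mathbb Z$ and trace at most $\gamma$. We use the quantizer $\Theta(P)=\epsilon\operatorname{round}(P/\epsilon)+\epsilon nI$ of [1]. The entrywise rounding error has spectral norm at most $\epsilon n/2$, so

$$P\preceq\Theta(P)\preceq P+2\epsilon nI.$$

Form a graph whose vertices are a root $P_0$ and the elements of $\mathbb M_\epsilon(\gamma)$. Whenever $\Theta(f(Q,S))\in\mathbb M_\epsilon(\gamma)$, draw an arc to it from $Q$, with label $S$ and cost $g(S)$.

Let $\bar J_g(\gamma,\epsilon)$ be the least mean cost of a cycle reachable from the root, or $+\infty$ if there is none. Karp's algorithm [14] computes it by finitely many steps of undiscounted value iteration. A *mesh schedule* follows a path to a minimizing cycle and then repeats that cycle.

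**Proposition 1.** *A mesh schedule for the bound $\gamma$ is $\gamma$-feasible. If $\gamma\le\bar\gamma$, then*

$$J_g^*(\gamma+\kappa\epsilon)\le\bar J_g(\gamma+\kappa\epsilon,\epsilon)\le J_g^*(\gamma)\le\bar J_g(\gamma,\epsilon)\le J_g^*(\gamma-\kappa\epsilon).\tag{5}$$

*Proof.* For a schedule $u$, set $Q_0=P_0$ and $Q_{t+1}=\Theta(f(Q_t,S_t))$. Monotonicity gives $P_t\preceq Q_t$. This proves feasibility and the first and third inequalities.

Now suppose $\operatorname{Tr}P_t\le1$ for all $t\ge1$. We have $2\epsilon nI\preceq(2\epsilon n/\sigma)P_t$ and $\theta\kappa+2n/\sigma=\kappa$. Induction with (2) therefore gives $Q_t\preceq(1+\kappa\epsilon)P_t$, so $\operatorname{Tr}Q_t\le\operatorname{Tr}P_t+\kappa\epsilon$.

Hence, for $\gamma'\le1$, every $\gamma'$-feasible schedule labels an infinite path in the graph for $\gamma'+\kappa\epsilon$. The average cost of this path is at least the least reachable cycle mean. Taking $\gamma'=\gamma$ and $\gamma'=\gamma-\kappa\epsilon$ gives the other two inequalities. ∎

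The mesh is thus exact wherever $J_g^*$ is flat. The next section shows that it is flat near almost every bound.

## V. Analysis of the Usage Set

### A. Short loops

The following lemma extracts a cheap loop from an arbitrarily long word. Its bound involves the ratio $c(w)/\phi(w)$ but not the length of $w$. It is a weighted variant, over boundedly many scales, of the closing argument in [13]. The scale is chosen by an entropy decrement, as in [15].

**Lemma 2.** *Let $H,r_0,d$ be positive integers. Let $\phi:\mathcal U\to\mathbb Z$ satisfy $|\phi(S)|\le H$, and let $\phi(w)>0$. There is $r\in\{r_0,2r_0,4r_0,\dots,2^{d-1}r_0\}$ with the following property. If $c:\mathcal U\to\mathbb R$ satisfies $c(w')\ge0$ for all $w'\prec_rw$, then some $w'\prec_rw$ has*

$$\phi(w')>0,\qquad c(w')\le\Lambda\,\frac{c(w)}{\phi(w)},\qquad\text{where }\Lambda=2^{26+d}Hr_0M^{8r/d}.$$

*Proof.* Put $R=2^dr_0$ and $B=4HR$. Replacing $w$ by a power, assume $\phi(w)=qB$ for an integer $q$. Let $\Sigma(t)$ be the sum of $\phi$ over the first $t$ letters of $w^\infty$. For $0\le i<q$, let $t_i$ be the first $t\ge0$ with $\Sigma(t)\ge iB$, and put $t_q=|w|$. Then $iB\le\Sigma(t_i)<iB+H$, so

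$$\Sigma(t_{i+1})-\Sigma(t_i)>3HR,\qquad t_{i+1}-t_i>3R.\tag{6}$$

Choose $i$ uniformly in $\{0,\dots,q-1\}$, and let $Z$ be the block of $R$ letters following time $t_i$. For $0\le l\le d$, split $Z$ into consecutive blocks of length $2^lr_0$, and let $h_l$ be the sum of their entropies. Then

$$R\ln M\ge h_0\ge\dots\ge h_d\ge0,$$

so $h_l-h_{l+1}\le(R\ln M)/d$ for some $l<d$. Set $r=2^lr_0$. This choice does not depend on $c$.

The difference $h_l-h_{l+1}$ is a sum of $R/(2r)$ mutual informations between adjacent blocks. One of them, $\mathcal I$, is at most $(2r\ln M)/d$. Denote the corresponding blocks by $X_i$ and $Y_i$. They are the $r$ letters before and after time $t_i+o$, for a fixed offset $o$ with $r\le o\le R-r$.

The closed walk of $w$ in $G_r$ visits $X_i$ at time $t_i+o$ and $Y_i$ at time $t_i+o+r$. Cut it at these times into pieces $X_i\to Y_i$ and $Y_i\to X_{i+1}$, with indices modulo $q$. Regard the pieces as arcs between two disjoint copies of $\mathcal U^r$, with costs given by $c$.

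A piece of the first kind has $\phi\ge-Hr$. By (6), a piece of the second kind has $\phi>HR$. Every closed walk in the new graph alternates between the two kinds, so it spells a word $w'\prec_rw$ with $\phi(w')>0$ and $c(w')\ge0$. By Lemma 5 in the Appendix, one such word has

$$c(w')\le2^{24}\exp(4\mathcal I)\,\frac{c(w)}q\le2^{24}M^{8r/d}B\,\frac{c(w)}{\phi(w)}=\Lambda\,\frac{c(w)}{\phi(w)}.\qquad∎$$

### B. Locking of cones

Let $\Gamma$ be any $b$-regular function, and let $z:\mathcal U\to\mathbb Z^k$ satisfy $|z(S)|\le N$ for an integer $N\ge2$. For $\gamma\in\mathbb R$, define

$$\mathcal C(\gamma)=\text{the cone generated by }\{z(w):\Gamma(w)\le\gamma\}.$$

A cone has *height at most $T$* if it is generated by integer vectors of norm at most $T$. In this subsection, constants and $O(\cdot)$ terms depend only on $M,b,k$, and the exponent $s$ of the content.

**Lemma 3.** *Let $T\ge2$.*

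*(i) For each $\gamma$ there is a cone $\mathcal D$ of height at most $NT^{O(1)}$ with $\mathcal C(\gamma-1/T)\subseteq\mathcal D\subseteq\mathcal C(\gamma)$.*

*(ii) If $\mathcal D$ has height at most $T$, then $\mathcal D^*$ has height at most $T^{O(1)}$, and $\mathcal D^{**}=\mathcal D$.*

*Proof.* For (i), take $r=b\lceil\log_2T\rceil$. Generate $\mathcal D$ by the vectors $z(w)$ with $\Gamma(w)\le\gamma$ and $|w|\le M^r$, and apply (D) and (4). Part (ii) is polyhedral duality together with Cramer's rule [16]. ∎

**Proposition 2.** *For all $M,b,k$ and $s\in(0,1]$ there is a constant $K$ such that, for all $\Gamma,z,N$ as above,*

$$\big|\{\gamma\in[0,1]:\ \mathcal C(\gamma-N^{-K})\ne\mathcal C(\gamma+N^{-K})\}\big|_s\le1/N.$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. We may assume that $N$ exceeds a large constant, since smaller $N$ are then covered by increasing $K$. Each of Steps 1–3 discards a set of bounds with content at most $1/(3N)$. We prove the equality of cones for every remaining $\gamma\in[0,1]$.

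*Step 1: quotients and faces.* We arrange the following for a constant $K_1\ge1$. For every integer $T\ge N$ and every nonzero $x\in\mathbb Z^k$ with $|x|\le T$, writing $\gamma^\pm=\gamma\pm T^{-K_1}$:

- **(a)** If $x\in\mathcal C(\gamma^+)$, then $x\in\mathcal C(\gamma^-)$.
- **(b)** $\mathcal C(\gamma^-)+\mathbb Rx=\mathcal C(\gamma^+)+\mathbb Rx$.
- **(c)** If $x\in\mathcal C(\gamma)^*$, then $x\in\mathcal C(\gamma^+)^*$ and $\mathcal C(\gamma^-)\cap x^\perp=\mathcal C(\gamma^+)\cap x^\perp$.

Fix $T$, $x$, and a coordinate $i$ with $x_i\ne0$. For (a), discard the closed interval of radius $T^{-K_1}$ around $\inf\{\gamma':x\in\mathcal C(\gamma')\}$, if this number is finite.

For (b), the integer map $y\mapsto(x_iy_l-x_ly_i)_{l\ne i}$ has kernel $\mathbb Rx$. Its composition with $z$ takes values of norm at most $2T^2$ in $\mathbb Z^{k-1}$. Apply the induction hypothesis to this composition, with $T^{k+3}$ in place of $N$, and discard the exceptional set.

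For (c), put $\gamma_x=\min\{1,\inf\{\Gamma(w):\langle x,z(w)\rangle<0\}\}$ and

$$\Gamma_x(w)=\begin{cases}\min\{\Gamma(w),\gamma_x\}&\text{if }\langle x,z(w)\rangle=0,\\ \gamma_x&\text{otherwise.}\end{cases}$$

We check that $\Gamma_x$ is $b$-regular. Let $w'\prec_{bj}w$. There is nothing to prove unless $\Gamma_x(w)+2^{-j}<\gamma_x$. In that case $\langle x,z(w)\rangle=0$ and $\Gamma_x(w)=\Gamma(w)$. By (4), every $w''\prec_{bj}w$ has $\Gamma(w'')<\gamma_x$, and hence $\langle x,z(w'')\rangle\ge0$. Fact (D) now forces $\langle x,z(w')\rangle=0$. Thus $\Gamma_x(w')\le\Gamma(w')\le\Gamma_x(w)+2^{-j}$.

At each level $\gamma'<\gamma_x$, the cone defined by $\Gamma_x$ and $z$ is $\mathcal C(\gamma')\cap x^\perp$. Deleting coordinate $i$ is injective on $x^\perp$. Apply the induction hypothesis to $\Gamma_x$ and the shortened $z$, again with $T^{k+3}$, and discard the exceptional set. Also discard the closed interval of radius $T^{-K_1}$ around $\gamma_x$. If $x\in\mathcal C(\gamma)^*$, then $\gamma\le\gamma_x$, so $\gamma^+<\gamma_x$ for every remaining $\gamma$. This gives (c).

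Choose $K_1$ at least $k+3$ times the constant for dimension $k-1$, and large enough that $(2T^{-K_1})^s\le T^{-k-3}$. The total discarded content is then at most

$$\sum_{T\ge N}4(3T)^kT^{-k-3}\le\frac1{3N}.$$

*Step 2: slow growth.* Put $\eta_j=2^{-js/(2k)}$. We arrange the following for some $j_1=O(\log N)$.

- **(d)** For every integer $j\ge j_1$, each $y\in\mathcal C(\gamma+2^{-j})$ has distance at most $\eta_j|y|$ from $\mathcal C(\gamma)$.

Call an integer $i$ a *jump at scale $j$* if $\mathcal C((i+2)2^{-j})$ contains a unit vector at distance more than $\eta_j$ from $\mathcal C(i2^{-j})$. For jumps of the same parity, these unit vectors are pairwise more than $\eta_j$ apart. There are therefore at most $2(3/\eta_j)^k$ jumps at scale $j$.

Discard $[i2^{-j},(i+1)2^{-j}]$ for every jump at every scale $j\ge j_1$. This ensures (d). The discarded content is at most $2\cdot3^k\sum_{j\ge j_1}2^{-js/2}$, which is at most $1/(3N)$ for a suitable $j_1$.

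*Step 3: lines.* Let $\gamma_0\in[0,\infty]$ be the infimum of the levels at which the cone contains a line through the origin. Choose $\Delta$ with $(6\Delta)^s=1/(3N)$, and discard the bounds within $3\Delta$ of $\gamma_0$. From now on, fix a remaining $\gamma$.

Suppose $\gamma>\gamma_0+3\Delta$. Lemma 3 gives a cone of height $N^{O(1)}$ between $\mathcal C(\gamma-2\Delta)$ and $\mathcal C(\gamma-\Delta)$. It contains a line, so a nontrivial nonnegative combination of its nonzero generators vanishes. One of these generators $x$ therefore satisfies $\mathbb Rx\subseteq\mathcal C(\gamma-\Delta)$. Property (b), with a sufficiently large $T=N^{O(1)}$, gives $\mathcal C(\gamma^-)=\mathcal C(\gamma^+)$, as required.

We may thus assume $\gamma<\gamma_0-3\Delta$. Take a cone $\mathcal D$ of height $N^{O(1)}$ between $\mathcal C(\gamma+\Delta)$ and $\mathcal C(\gamma+2\Delta)$. It contains no line, so the integer generators of $\mathcal D^*$ given by Lemma 3 span $\mathbb R^k$. Their sum has inner product at least $1$ with each nonzero generator of $\mathcal D$. A suitable multiple of this sum is a vector $e\in\mathbb Z^k$ with

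$$|e|\le N^{O(1)},\qquad\langle e,y\rangle\ge|y|\quad\text{for all }y\in\mathcal C(\gamma+\Delta).\tag{7}$$

Write $\mathcal C=\mathcal C(\gamma)$. In Steps 4 and 5, assume $\mathcal C\ne\{0\}$. Call $\ell\in\mathbb R^k$ *supporting* if

$$\inf\{\langle\ell,y\rangle:y\in\mathcal C,\ \langle e,y\rangle=1\}=0.$$

Every supporting vector lies in $\mathcal C^*$.

*Step 4: a small approximate minimizer.* Let $L$ be a large constant, to be fixed in Step 5. We show that for each supporting $\ell$ with $|\ell|\le1$, there are an integer $T$ and a nonzero $x\in\mathcal C\cap\mathbb Z^k$ such that

$$\max\{N,|e|,|x|\}\le T\le N^{O(1)},\qquad\langle\ell,x\rangle\le T^{-L}.\tag{8}$$

Let $d$ and $K_2$ be constants chosen below, and put $j_0=\lceil K_2\log_2N\rceil$. Define $\phi(S)=\langle e,z(S)\rangle$ and $H=\lceil N|e|\rceil$. Since $\ell$ is supporting, some word $w$ satisfies

$$\Gamma(w)\le\gamma,\qquad\phi(w)>0,\qquad\langle\ell,z(w)\rangle\le\eta_{2^dj_0}\,\phi(w).$$

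Lemma 2, with $r_0=bj_0$, provides a scale $r=bj$ with $j_0\le j\le2^dj_0$. If $K_2$ is large, then $j\ge j_1$ and $2^{-j}\le\Delta$.

Put $c(S)=\langle\ell+2\eta_je,z(S)\rangle$. For every $w'\prec_rw$, inequality (4) gives $z(w')\in\mathcal C(\gamma+2^{-j})$. By (d) and (7),

$$c(w')\ge-\eta_j|z(w')|+2\eta_j\langle e,z(w')\rangle\ge\eta_j|z(w')|\ge0.$$

Also $c(w)\le3\eta_j\phi(w)$. Lemma 2 therefore yields a nonzero vector $x=z(w')$ with $c(w')\le3\Lambda\eta_j$. With $T=\lceil3\Lambda\rceil\ge H$, it follows that $|x|\le T$ and $\langle\ell,x\rangle\le T\eta_j$.

The formula for $\Lambda$ gives

$$\frac{\log_2T}j\le\frac{8b\log_2M}d+\frac{28+d+\log_2(Hbj_0)}{j_0}.$$

Since $H\le N^{O(1)}$, we can choose first $d$ and then $K_2$ so that the right side is at most $\min\{1/K_1,\ s/(2k(L+1))\}$. Then $2^{-j}\le T^{-K_1}$, so $x\in\mathcal C$ by (a). Moreover, $T\eta_j\le T^{-L}$ and $T\le2^j\le N^{O(1)}$. This proves (8).

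*Step 5: a small exact minimizer.* We show that every supporting $\ell$ is orthogonal to a nonzero integer vector of $\mathcal C$ with norm at most $N^{O(1)}$. For $\ell=0$ this follows from Step 4. Otherwise normalize $|\ell|=1$ and take $x,T$ from (8). All exponents written as $T^{O(1)}$ in this step come from Lemma 3 and Step 1, so they do not depend on $L$.

By (b) and Lemma 3(i), there is a cone $\mathcal D_x$ of height $T^{O(1)}$ with

$$x\in\mathcal D_x\subseteq\mathcal C\subseteq\mathcal D_x+\mathbb Rx.\tag{9}$$

Since $\ell\in\mathcal D_x^*$, Lemma 3(ii) and Carathéodory's theorem give $\ell=\sum_i\lambda_ip_i$ with at most $k$ terms. Here $\lambda_i\ge0$, and the $p_i\in\mathcal D_x^*$ are nonzero integer vectors of norm at most $T_1=T^{O(1)}$. We may assume $\lambda_1\ge1/(kT_1)$.

For each $i$ there are two possibilities. If $\langle p_i,x\rangle=0$, then $p_i\in\mathcal C^*$ by (9). Otherwise $\langle p_i,x\rangle\ge1$, and $\lambda_i\le T^{-L}$ by (8). For large $L$, the vector $p=p_1$ must be of the first kind. Consequently,

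$$\langle\ell,y\rangle\ge\frac{\langle p,y\rangle}{kT_1}-kT_1T^{-L}|y|\qquad\text{for all }y\in\mathcal C.\tag{10}$$

The face $F=\mathcal C\cap p^\perp$ contains $x$. By (c) and Lemma 3(i), it equals $\mathcal D\cap p^\perp$ for some $\mathcal D\subseteq\mathcal C$ of height $T^{O(1)}$. Because $p\in\mathcal D^*$, this face is generated by the generators of $\mathcal D$ that lie in it.

Among the nonzero generators of $F$, choose $x'$ to minimize $\langle\ell,\cdot\rangle/\langle e,\cdot\rangle$, and let $\mu$ be the minimum. Comparison with $x$ gives $0\le\mu\le T^{-L}$. The vector $\ell'=\ell-\mu e$ lies in $F^*$ and is orthogonal to $x'$.

Construct $\mathcal D_{x'}$ as in (9). It has height at most $T_2=T^{O(1)}$. If one of its generators $y$ lies outside $F$, then $\langle p,y\rangle\ge1$, and (10) gives

$$\langle\ell',y\rangle\ge\frac1{kT_1}-(kT_1+T)T_2T^{-L}>0$$

once $L$ is large enough. This fixes $L$. Thus $\ell'$ is nonnegative on $\mathcal D_{x'}+\mathbb Rx'$, and hence on $\mathcal C$. Since $\ell$ is supporting, $\mu=0$. Therefore $\langle\ell,x'\rangle=0$, and $|x'|\le T^{O(1)}\le N^{O(1)}$.

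*Step 6: conclusion.* Suppose $\mathcal C\ne\{0\}$. Let $\mathcal D_0$ be generated by all integer vectors of $\mathcal C$ within the norm bound of Step 5. Given $\ell_0\in\mathcal D_0^*$, let $\lambda$ be the infimum of $\langle\ell_0,y\rangle$ over the bounded set $\{y\in\mathcal C:\langle e,y\rangle=1\}$.

The vector $\ell_0-\lambda e$ is supporting, so it is orthogonal to a nonzero element of $\mathcal D_0$. This forces $\lambda\ge0$, so $\ell_0\in\mathcal C^*$. Hence $\mathcal C\subseteq\mathcal D_0^{**}=\mathcal D_0$.

It follows that $\mathcal C$ and $\mathcal C^*$ both have height at most some integer $T$ with $N\le T\le N^{O(1)}$. This is also true when $\mathcal C=\{0\}$. Applying (a) to the generators of $\mathcal C$ gives $\mathcal C\subseteq\mathcal C(\gamma^-)$. Applying (c) to the generators of $\mathcal C^*$ gives $\mathcal C(\gamma^+)\subseteq\mathcal C$. Thus $\mathcal C(\gamma^-)=\mathcal C(\gamma^+)$, which completes the induction. ∎

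### C. Main results

**Theorem 1.** *Let Assumption 1 hold, and let $E\subset[0,\infty)$ be the set of bounds that are not locked.*

*(i) The set $E$ is closed and has Hausdorff dimension zero. If $\gamma\notin E$ and a $\gamma$-feasible schedule exists, then $\mathcal R$ equals a fixed rational polytope near $\gamma$, and one finite list of eventually periodic schedules contains an optimizer of (1) for every $g$.*

*(ii) There are constants $c_0,\alpha>0$, depending on the system and on $\bar\gamma$, such that for every $\delta>0$ the bounds in $[0,\bar\gamma]$ that are not $\delta$-locked have outer measure at most $c_0\delta^\alpha$.*

*Proof.* Let $\Gamma$ be given by (3), and let $z(w)\in\mathbb Z^M$ count the letters of $w$. We first show that, for $0\le\gamma\le1/2$ and $0<\delta\le1/8$,

$$\mathcal C(\gamma-3\delta)=\mathcal C(\gamma+3\delta)\quad\Longrightarrow\quad\gamma\text{ is $\delta$-locked}.\tag{11}$$

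Put $r=b\lceil\log_2(1/\delta)\rceil$. Let $\nu$ be a limit point of the frequencies of a $(\gamma+\delta)$-feasible schedule $u$. Every initial segment of the walk of $u$ in $G_r$ decomposes into simple cycles and a path of length less than $M^r$. Hence $\nu$ is a convex combination of vectors $z(w)/|w|$ with $w\prec_ru$. Lemma 1 gives

$$\nu\in\mathcal C(\gamma+2\delta)=\mathcal C(\gamma-3\delta).$$

By (D) and (4), $\nu$ lies in the cone generated by $z(w_i)$, where $w_i$ ranges over the finitely many words with $|w_i|\le M^r$ and $\Gamma(w_i)\le\gamma-2\delta$. Its coordinates sum to one, so it is a convex combination of the vectors $z(w_i)/|w_i|$. By (3), each $w_i$ has a prefix $v_i$ for which $v_iw_i^\infty$ is $(\gamma-\delta)$-feasible. These schedules form the list required in (11).

For each $s$, Proposition 2 now gives a constant $K\ge2$ with the following property. For every integer $N\ge2$, the bounds in $[0,\bar\gamma]$ that are not $(N^{-K}/3)$-locked have content at most $1/N$. Taking $s=1$ proves (ii).

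Letting $N\to\infty$ gives $|E\cap[0,\bar\gamma]|_s=0$ for all $s$ and $\bar\gamma$, so $E$ has dimension zero. Every bound within $\delta/2$ of a $\delta$-locked bound is $(\delta/2)$-locked, so $E$ is closed. The rest of (i) follows from Definition 1. ∎

**Theorem 2.** *Let Assumption 1 hold and let $\gamma\in[0,\bar\gamma]$. Consider the test*

$$\bar J_g(\gamma+\kappa\epsilon,\epsilon)=\bar J_g(\gamma,\epsilon).\tag{12}$$

*(i) If (12) holds with a finite value, then a mesh schedule for $\gamma$ is exactly optimal for (1). If it holds with the value $+\infty$, then (1) is infeasible.*

*(ii) If $\gamma\notin E$, there is $\epsilon_0>0$ such that (12) holds for all $g$ and all $\epsilon\le\epsilon_0$. In particular, halving $\epsilon$ until (12) holds solves (1) after finitely many mesh computations.*

*(iii) For a given $\epsilon$, the bounds in $[0,\bar\gamma]$ for which (12) fails for some $g$ have outer measure at most $c_0(\kappa\epsilon)^\alpha$.*

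*Proof.* Part (i) follows from the two middle inequalities of (5). If $\gamma$ is $(\kappa\epsilon)$-locked, then the two ends of (5) agree for every $g$, so (12) holds. Parts (ii) and (iii) now follow from Theorem 1. ∎

**Remark 1.** A rounded error penalty can be added to the objective. Fix $h>0$ and an integer $q\ge0$. Charge $g(S_t)$ plus the least element of $\{\gamma,\gamma+h,\dots,\gamma+qh\}$ that is at least $\operatorname{Tr}P_{t+1}$, and forbid larger traces.

This is a problem of the form (1) with letters $(S,i)$, costs $g(S)+ih$, and constraint $\operatorname{Tr}P_{t+1}-i_th\le\gamma$. Lemma 1 compares covariances produced by the same last letter. It therefore holds for this constraint too, once $\theta$ and $b$ are computed for traces up to $1+qh$. The proof of Theorem 1 is then unchanged. Thus, for every grid offset $\gamma$ outside a set of dimension zero, an eventually periodic optimizer exists whenever the problem is feasible.

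## VI. An Example with Uncountably Many Exceptional Bounds

The set $E$ cannot be omitted from Theorem 1 or replaced by a countable set. We show this for the scalar random walk, whose threshold policies are analyzed in [8].

**Proposition 3.** *Let $n=m=1$, $A=C=W=V=1$, $P_0=0$, $\mathcal U=\{\emptyset,\{1\}\}$, and $g(S)=|S|$. For uncountably many feasible bounds $\gamma\in[2,3]$, no eventually periodic schedule is optimal.*

*Proof.* An idle step maps $P$ to $P+1$. A measurement maps $P$ to $(P+1)/(P+2)\in[1/2,1)$. After any measurement, the bound $2$ allows one idle step and no more, and the bound $3$ allows two and no more. Hence $J_g^*(2)=1/2$ and $J_g^*(3)=1/3$.

Take a $\gamma$-feasible schedule with $\gamma\in[2,3]$, and divide time into blocks of $L$ steps. In each block, replace the first idle step, if there is one, by a measurement. No variance increases, and the average cost grows by at most $1/L$.

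Within a block, the new variances are below $1$ up to and including the replaced step, or throughout if no step is replaced. The replacement lowers the variance by at least $1/2$. Both update maps have slope at least $1/25$ on $[0,3]$, so each later variance in the block is lowered by at least $25^{-L}$. Therefore

$$J_g^*(\gamma)\le J_g^*(\gamma-25^{-L})\le J_g^*(\gamma)+1/L.$$

The monotone function $J_g^*$ is thus continuous on $[2,3]$ and takes every value in $[1/3,1/2]$. An eventually periodic schedule has a rational measurement rate, so it cannot attain any of the irrational values. ∎

In this example, the least sensing rate is a continuous, nonconstant function of the bound. By Theorem 1, all of its variation takes place on a set of Hausdorff dimension zero.

## VII. Conclusion and Future Work

For every linear-Gaussian system with positive definite noise covariances and almost every feasible trace bound, the minimum average sensing cost is attained by an eventually periodic schedule. A sufficiently fine covariance mesh finds such a schedule and proves that it is optimal.

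The results establish finite exactness, not efficiency. The mesh still grows rapidly with $n$, and our proof gives a very small exponent $\alpha$. It would be useful to determine the best exponent. We also leave open whether periodic optimizers are typical when the undiscounted objective contains the exact mean square error. Our argument does not reach that case because it relies on the integrality of the usage counts.

## Appendix

### A. Supplementary results

The first lemma is a one-sided form of the classical contraction property of the Riccati map [17].

**Lemma 4.** *With $\bar\gamma=1/2$, the map $f(\cdot,S)$ is monotone, satisfies $f\succeq\sigma I\succ0$, and obeys (2).*

*Proof.* Inversion reverses the order of positive definite matrices. This gives monotonicity, and hence $f(P,S)\succeq f(0,S)\succeq\sigma I$.

Let $\operatorname{Tr}P\le1$ and $X=APA^\top+W$. Then $APA^\top\preceq aW$, so $APA^\top\preceq\theta X$. If $Q\preceq(1+\eta)P$, it follows that $AQA^\top+W\preceq\lambda X$ with $\lambda=1+\theta\eta$. Writing $Y=C_S^\top V_S^{-1}C_S$, we obtain

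$$f(Q,S)^{-1}\succeq\lambda^{-1}X^{-1}+Y\succeq\lambda^{-1}(X^{-1}+Y)=\lambda^{-1}f(P,S)^{-1}.\qquad∎$$

**Lemma 5.** *Let $(X_i,Y_i)$, $i\in\mathbb Z/q\mathbb Z$, be pairs whose entries lie in two disjoint vertex sets. Let $\mathcal I$ be their mutual information, in nats, for uniform $i$. Consider the multigraph with the $2q$ arcs $X_i\to Y_i$ and $Y_i\to X_{i+1}$. Suppose the arcs have real costs with sum $c_{\rm tot}$, and every closed walk has nonnegative cost. Then some nonempty closed walk has cost at most $2^{24}\exp(4\mathcal I)\,c_{\rm tot}/q$.*

*Proof.* Let $\psi(v)$ be the least cost of a walk ending at $v$. Add $\psi(\text{tail})-\psi(\text{head})$ to the cost of each arc. This makes all arc costs nonnegative, and it changes neither $c_{\rm tot}$ nor the cost of any closed walk.

Let $n(x)$, $n(y)$, and $n(x,y)$ count the indices with $X_i=x$, with $Y_i=y$, and with both. Put

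$$\iota_i=\ln\frac{q\,n(X_i,Y_i)}{n(X_i)\,n(Y_i)}.$$

The mean of $\iota_i$ is $\mathcal I$, and the mean of $\exp(-\iota_i)$ is at most $1$. The positive part of $\iota_i$ therefore has mean at most $\mathcal I+1$. By Markov's inequality, at least $q/2$ indices satisfy $\iota_i\le2\mathcal I+2$. Keep only these indices.

Next, whenever a vertex $v$ has fewer than $n(v)/8$ kept indices, drop all of them. Repeating this loses at most $q/4$ indices in total. We are left with $q'\ge q/4$ indices, whose counts $n'$ satisfy

$$n'(x,y)\le D\,\frac{n'(x)\,n'(y)}{q'},\qquad D=64\exp(2\mathcal I+2).\tag{13}$$

For each kept $i$, merge the path from $Y_i$ to $X_{i'}$ into one arc, where $i'$ is the next kept index. The total cost is unchanged, and closed walks of the new graph are closed walks of the old one.

Consider the random walk that chooses an outgoing arc uniformly. Call two consecutive steps starting on the $X$ side a *move*, and let $\Pi$ be the transition matrix of a move. The distribution $\pi(x)=n'(x)/q'$ is stationary, and a stationary move has mean cost $\bar c=c_{\rm tot}/q'$. By (13), $\Pi(x,x')\le D\pi(x')$. Hence

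$$\Pi^t(x,x')\le D\pi(x')\qquad\text{for all }t\ge1.\tag{14}$$

Apply Schur's inequality to $\operatorname{diag}(\pi)^{1/2}\,\Pi\,\operatorname{diag}(\pi)^{-1/2}$. The eigenvalues $\lambda_l$ of $\Pi$ then satisfy

$$\sum_l|\lambda_l|^2\le\sum_{x,x'}\frac{\pi(x)\,\Pi(x,x')^2}{\pi(x')}\le D.$$

Put $\tau=2D/(2D+1)$. One eigenvalue equals $1$, and $\operatorname{Re}\frac\omega{1-\omega}\ge-|\omega|$ whenever $|\omega|<1$. Therefore

$$\sum_{t\ge1}\tau^t\operatorname{Tr}\Pi^{2t}=\sum_l\operatorname{Re}\frac{\tau\lambda_l^2}{1-\tau\lambda_l^2}\ge2D-D=D.\tag{15}$$

Give each rooted closed walk of $2t$ moves the weight $\tau^t$ times the product of its transition probabilities. The left side of (15) is the total weight.

Fix $t$ and one of the $2t$ moves. If that move goes from $x$ to $x'$, then the remaining moves have total probability $\Pi^{2t-1}(x',x)\le D\pi(x)$, by (14). The weighted cost of that move, summed over all walks, is thus at most $\tau^tD\bar c$. The total weighted cost is at most

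$$\sum_{t\ge1}2t\,\tau^tD\bar c=4D^2(2D+1)\,\bar c.$$

Dividing by the total weight, we find a closed walk of cost at most

$$4D(2D+1)\,\bar c\le48D^2\,\frac{c_{\rm tot}}q\le2^{24}\exp(4\mathcal I)\,\frac{c_{\rm tot}}q.\qquad∎$$
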